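\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem*{Def*}{Definition}
\newtheorem{Algo}{Algorithm}

\newcommand{\Ud}{\mathsf{U}(d)}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Bias}{\mathbf{Bias}_G}
\newcommand{\Rep}{\mathsf{Rep}_{\varepsilon}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The ordinary Hadamard test suffices: A short proof of the optimal sample complexity for functions on the unitary group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

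\begin{abstract}
Suruga determined, up to a constant factor, how many controlled queries to an unknown unitary are needed to estimate a function $f\in L^2(\Ud)$ with small averaged bias. That proof uses representation theory and a many-query generalization of the Hadamard test. We give a short proof that uses neither. One ordinary Hadamard test, with random settings, is an unbiased estimator of the whole unitary matrix. Multiplying the results of independent tests then gives an unbiased estimator of any polynomial.

The new algorithm makes half as many queries as the original, and a variant of it determines the query complexity exactly.
\end{abstract}

\section{Introduction}

An experimenter who holds an unknown unitary $g\in\Ud$ often wants only one number $f(g)$. Learning the entire unitary channel to constant accuracy takes $\Theta(d^2)$ queries~\cite{HKOT23}, but particular functions cost far less. The normalized trace is estimated by the Hadamard test, and the determinant by a form of phase estimation~\cite{AS25}.

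Suruga~\cite{Sur25} treated all square-integrable functions at once. The main theorem of that paper says that, when accuracy means small averaged bias, the query complexity of $f$ is governed by the degree needed to approximate $f$ by a polynomial in $L^2$. Its proof, the only one we know of, uses the Peter--Weyl theorem, mixed Schur--Weyl duality, and a new circuit in which all the queries act coherently.

\subsection{Our contributions}

We give two results.
\begin{enumerate}
\item[(i)] An elementary proof of the main theorem of~\cite{Sur25}, for the same functions and query models and with a smaller constant.
\item[(ii)] The exact value of the query complexity, by a variant of the same argument. This is not needed for~(i).
\end{enumerate}

\subsubsection{First result}

Write $\mu_{\cA}(g)$ for the expected output of an algorithm $\cA$ when the unknown unitary is $g$.

\begin{Def*}
The averaged bias of $\cA$ for $f\in L^2(\Ud)$ is
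\[
\Bias(\cA,f):=\int_{\Ud}|\mu_{\cA}(g)-f(g)|^2\,dg,
\]
where $dg$ is the Haar probability measure.
\end{Def*}

Let $\Rep(f)$ be the largest $m$ such that every polynomial of degree at most $2m$ in the entries of $g$ and $\bar g$ has squared $L^2$ distance at least $\varepsilon$ from $f$ (Definition~\ref{def:rep}). Put $\Var f:=\int|f-\int f|^2\,dg$. If $\varepsilon>\Var f$, then $\Rep(f)=0$ by convention, and outputting the constant $\int f$ succeeds with no queries. The theorem covers all other cases.

\begin{Thm}[Theorem~1 of~\cite{Sur25}, with explicit constants]\label{thm:main}
Let $f\in L^2(\Ud)$ and $0<\varepsilon\le\Var f$.
\begin{itemize}
\item Every algorithm $\cA$ with $\Bias(\cA,f)<\varepsilon$ makes at least $\Rep(f)+1$ queries, even if generalized queries are allowed.
\item Some algorithm $\cA$ with $\Bias(\cA,f)<\varepsilon$ makes $2(\Rep(f)+1)$ queries, all of them to controlled-$g$.
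\end{itemize}
\end{Thm}

The optimal number of queries is therefore $\Theta(\Rep(f))$, where $\Theta$ absorbs an additive constant as in~\cite[Section~5.1.2]{Sur25}.

\paragraph{Remarks on Theorem~\ref{thm:main}.}
\begin{itemize}
\item Generalized queries (Definition~\ref{def:alg}) include $g$, $g^*$ and their controlled versions.
\item The algorithm in~\cite{Sur25} makes $4(\Rep(f)+1)$ queries in one coherent circuit. Ours repeats a one-query experiment that does not depend on $f$, and it keeps no quantum memory between queries.
\item The theorem places no condition on the variance of the output, and ours can be large. The separate PAC bound~\cite[Proposition~1]{Sur25} uses the generalized Hadamard test to control fluctuations. We do not reprove that bound.
\end{itemize}

\subsubsection{Second result}

Let $B_\varepsilon(f)$ be the least number of generalized queries that achieves $\Bias<\varepsilon$, and let $C_\varepsilon(f)$ be the least number of controlled-$g$ queries that does so. Let $\cQ_{m,m}$ be the space of polynomials of degree at most $m$ in the entries of $g$ and at most $m$ in those of $\bar g$.

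\begin{Thm}\label{thm:exact}
For $f\in L^2(\Ud)$ and $0<\varepsilon\le\Var f$,
\[
B_\varepsilon(f)=\Rep(f)+1
\qquad\text{and}\qquad
C_\varepsilon(f)=\min\{m\mid \dist(f,\cQ_{m,m})^2<\varepsilon\}.
\]
\end{Thm}

As a consequence, both bounds in Theorem~\ref{thm:main} are attained (Corollary~\ref{cor:det}).

\subsection{Proof techniques}

\paragraph{Lower bound.}
We use the polynomial method of Beals et al.~\cite{BBC01}, which She and Yuen~\cite{SY23} extended to unitary oracles. This is also the argument of~\cite{Sur25}. We only remove the decomposition into irreducible representations. It is used there to obtain an orthogonal projection onto the polynomials of bounded degree, and every finite-dimensional subspace has such a projection.

\paragraph{Upper bound.}
As in~\cite{Sur25}, we estimate the best polynomial approximation of $f$ without bias. That paper forms the monomials inside the quantum computer. It builds and analyzes the generalized Hadamard test, finds $\bigoplus_{n,n'}g^{\otimes n}\otimes g^{*\otimes n'}$ as a block of the tested operator, writes the polynomial as a trace against this block, and samples from a singular value decomposition.

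We form the monomials after measuring. Expectation commutes with sums, with complex conjugation, and with products of independent random variables. So it is enough to estimate $g$ itself without bias, which takes one ordinary Hadamard test. This replaces all four steps above.

Multiplying independent unbiased estimates is a classical device; see Halmos~\cite{Hal46}. It is used for nonlinear functions of classical shadows of states~\cite{HKP20} and of channels~\cite{KTCT23}, and our one-query estimators are simple shadows of this kind. Brun~\cite{Bru04} showed how to measure any polynomial in the entries of a state. For Boolean inputs and nonnegative outputs, Kaniewski, Lee and de~Wolf~\cite{KLW15} characterized query complexity in expectation exactly by polynomial degrees, and Theorem~\ref{thm:exact} is analogous to their results. Our contribution is to see that the classical device proves Suruga's theorem and makes it exact.

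\subsection{Organization of the paper}

Section~\ref{sec:pre} fixes the model. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:app} proves Theorem~\ref{thm:exact} and applies it to the determinant. Appendix~\ref{sec:appendix} explains a convention about outputs.

\section{Preliminaries}\label{sec:pre}

The norm $\|\cdot\|$ and the distance $\dist$ come from the inner product $\langle f,h\rangle=\int\overline{f(g)}h(g)\,dg$ on $L^2(\Ud)$. We write $g_{jk}=\langle j|g\ket{k}$ for the entries of $g$, C-$g=I\oplus g$ for controlled-$g$, and $H$ for the Hadamard gate. The model is that of~\cite[Definition~1]{Sur25}.

\begin{Def}\label{def:alg}
A generalized query is a unitary $V(g)$ whose entries are polynomials of degree at most one in the $g_{jk}$ and $\bar g_{jk}$. An $m$-query algorithm $\cA$ prepares a finite-dimensional state
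\[
U_mV_m(g)\cdots U_1V_1(g)U_0\ket{0}=\sum_s a_s(g)\ket{s},
\]
where the $V_t$ are generalized queries and the unitaries $U_t$ do not depend on $g$. It measures $s$ and outputs a number $\hat f(s)\in\mathbb{C}$. Thus
\begin{equation}\label{eq:mean}
\mu_{\cA}(g)=\sum_s\hat f(s)\,|a_s(g)|^2 .
\end{equation}
\end{Def}

Random choices and independent repetitions fit this model with no extra queries. A random choice is held in a register that starts in uniform superposition, is used only as a control, and is measured at the end. Independent repetitions run on disjoint registers.

\section{Lower bound}\label{sec:lower}

Let $\cQ_{\le n}\subset L^2(\Ud)$ be the span of all products of at most $n$ of the functions $g_{jk}$ and $\bar g_{jk}$, including the empty product $1$. It is finite-dimensional, so it contains a closest point to any $f$. The distance $\dist(f,\cQ_{\le n})$ is the quantity written $\|Q^\perp_{\le n}f\|_{L^2}$ in~\cite{Sur25}.\footnote{We follow the definition by total degree in~\cite[Equation~(3)]{Sur25}. The sum in Proposition~2 of that paper bounds the two degrees separately, which gives $\cQ_{n,n}$. Since $\cQ_{\le n}\subseteq\cQ_{n,n}\subseteq\cQ_{\le 2n}$, using that space changes $\Rep(f)+1$ by at most a factor of two. The $\Theta$ statement therefore holds under either reading.}

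\begin{Def}\label{def:rep}
$\Rep(f):=\max\{m\ge 0\mid \dist(f,\cQ_{\le 2m})^2\ge\varepsilon\}$, where $m$ is an integer and $\max\emptyset:=0$.
\end{Def}

The polynomials form a conjugation-closed algebra that contains the constants and separates points. By the Stone--Weierstrass theorem they are dense in the continuous functions, and hence in $L^2(\Ud)$. So $\dist(f,\cQ_{\le n})^2$ decreases from $\Var f$ to $0$, and $\Rep(f)$ is finite. For $0<\varepsilon\le\Var f$ this gives
\begin{equation}\label{eq:rep}
\dist(f,\cQ_{\le 2m})^2<\varepsilon\iff m\ge\Rep(f)+1 .
\end{equation}

\begin{Prop}\label{prop:lower}
Every $m$-query algorithm $\cA$ has $\mu_{\cA}\in\cQ_{\le 2m}$.
\end{Prop}

\begin{proof}
The initial amplitudes are constants. A query raises their maximum degree by at most one, and a fixed unitary does not raise it. Hence $a_s\in\cQ_{\le m}$ and $|a_s|^2=\bar a_sa_s\in\cQ_{\le 2m}$. Now apply~\eqref{eq:mean}.
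\end{proof}

\section{Upper bound}\label{sec:upper}

\begin{Algo}[Hadamard test on a random entry]\label{alg:test}
Choose $j,k\in\{1,\dots,d\}$ and $\omega\in\{1,i\}$ uniformly and independently. Apply C-$g$ to
\[
\tfrac{1}{\sqrt2}\bigl(\omega\ket0\ket j+\ket1\ket k\bigr).
\]
Apply $H$ to the control qubit and measure it, obtaining $b\in\{0,1\}$. Record the $d\times d$ matrix
\[
X:=2d^2\,(-1)^b\,\omega\,\ket j\langle k| .
\]
\end{Algo}

\begin{Lem}\label{lem:one}
$\E[X]=g$ for every $g\in\Ud$.
\end{Lem}

\begin{proof}
Given $(j,k,\omega)$, the outcome $b$ has probability
\[
\tfrac14\bigl\|\omega\ket j+(-1)^bg\ket k\bigr\|^2=\tfrac12\bigl(1+(-1)^b\Re(\bar\omega g_{jk})\bigr),
\]
so $(-1)^b$ has conditional mean $\Re(\bar\omega g_{jk})$. Each triple $(j,k,\omega)$ has probability $1/(2d^2)$. Therefore
\[
\E[X_{jk}]=\sum_{\omega\in\{1,i\}}\omega\Re(\bar\omega g_{jk})=\Re g_{jk}+i\Im g_{jk}=g_{jk}.\qedhere
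\]
\end{proof}

\begin{Prop}\label{prop:upper}
Every $p\in\cQ_{\le n}$ equals $\mu_{\cA}$ for an algorithm $\cA$ that makes $n$ queries to C-$g$.
\end{Prop}

\begin{proof}
Pad each monomial with factors $1$ to write $p$ as a finite sum
\[
p(g)=\sum_\alpha c_\alpha\,\ell_{\alpha,1}(g)\cdots\ell_{\alpha,n}(g),
\]
where each $\ell_{\alpha,t}$ is one of the maps $Z\mapsto1$, $Z\mapsto Z_{jk}$, $Z\mapsto\overline{Z_{jk}}$ on $d\times d$ matrices. Run Algorithm~\ref{alg:test} independently $n$ times to get $X_1,\dots,X_n$, and output
\[
\sum_\alpha c_\alpha\,\ell_{\alpha,1}(X_1)\cdots\ell_{\alpha,n}(X_n).
\]
The factors of each product are independent, and $\E[\ell_{\alpha,t}(X_t)]=\ell_{\alpha,t}(g)$ by Lemma~\ref{lem:one}. So the output has mean $p(g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If an $m$-query algorithm has $\Bias(\cA,f)=\|\mu_{\cA}-f\|^2<\varepsilon$, then Proposition~\ref{prop:lower} and~\eqref{eq:rep} give $m\ge\Rep(f)+1$. Conversely, let $n=2(\Rep(f)+1)$. By~\eqref{eq:rep}, some $p\in\cQ_{\le n}$ has $\|p-f\|^2<\varepsilon$. Proposition~\ref{prop:upper} gives an algorithm with mean $p$ that makes $n$ queries to C-$g$.
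\end{proof}

\section{Applications}\label{sec:app}

\subsection{Exact query complexities}

Algorithm~\ref{alg:test} obtains one factor of a monomial from each query. Measuring the target register as well yields two.

\begin{Lem}\label{lem:two}
Let $V=V(g)$ be a $D\times D$ generalized query. One query to $V$ produces a random array $Y$ with $\E[Y_{jkj'k'}]=\overline{V_{jk}}\,V_{j'k'}$ for all indices.
\end{Lem}

\begin{proof}
Choose $j,k,j',k'\in\{1,\dots,D\}$ and $\omega\in\{1,i\}$ uniformly and independently. Apply $I\otimes V$ to $(\omega\ket0\ket k+\ket1\ket{k'})/\sqrt2$. Controlled on the first qubit being $1$, exchange $\ket j$ and $\ket{j'}$. Apply $H$ to that qubit and measure both registers. The outcome $(b,j)$ has conditional probability
\[
\tfrac14\bigl|\omega V_{jk}+(-1)^bV_{j'k'}\bigr|^2 .
\]
Let $\tau=(-1)^b$ if the second register shows $j$, and $\tau=0$ otherwise. Then $\tau$ has conditional mean $\Re(\bar\omega\,\overline{V_{jk}}V_{j'k'})$. Set the chosen entry of $Y$ to $2D^4\omega\tau$ and all other entries to $0$. Averaging as in Lemma~\ref{lem:one} proves the claim.
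\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Multiply entries of $m$ independent copies of $Y$, as in Proposition~\ref{prop:upper}. This shows that any linear combination of products of $m$ functions of the form $\overline{V_{jk}}V_{j'k'}$ is the mean of an algorithm with $m$ queries to $V$.

For $V=I\oplus g\oplus g^*$, these functions include all monomials of degree at most two, so every element of $\cQ_{\le 2m}$ is such a mean. By Proposition~\ref{prop:lower}, the means of $m$-query algorithms are exactly $\cQ_{\le 2m}$. Now~\eqref{eq:rep} gives $B_\varepsilon(f)=\Rep(f)+1$.

For $V=I\oplus g$, they include $1$, $g_{jk}$, $\bar g_{jk}$ and $\bar g_{jk}g_{j'k'}$, so every element of $\cQ_{m,m}$ is such a mean. Conversely, after $m$ queries to C-$g$, each amplitude is a polynomial of degree at most $m$ in the entries of $g$ alone. By~\eqref{eq:mean} the mean lies in $\cQ_{m,m}$. This gives the formula for $C_\varepsilon(f)$.
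\end{proof}

\subsection{The determinant}

\begin{Cor}\label{cor:det}
For $0<\varepsilon\le1$, we have $B_\varepsilon(\det)=\Rep(\det)+1=\lceil d/2\rceil$ and $C_\varepsilon(\det)=d$. In particular, for even $d$ both bounds of Theorem~\ref{thm:main} are attained.
\end{Cor}

\begin{proof}
The Haar measure is invariant under $g\mapsto e^{i\theta}g$. Hence $\det$ is orthogonal to every monomial with $n$ unconjugated and $n'$ conjugated factors, unless $n-n'=d$. Also $\|\det\|=1$, and $\det$ has degree $d$ in the entries of $g$. So $\dist(\det,\cQ_{\le m})$ and $\dist(\det,\cQ_{m,m})$ both equal $1$ for $m<d$ and $0$ for $m\ge d$. Apply Theorem~\ref{thm:exact}.
\end{proof}

\appendix
\section{Appendix}\label{sec:appendix}

Definition~1 of~\cite{Sur25} writes the set of outputs as $\mathrm{range}(f)$. We read this as the codomain $\mathbb{C}$. The proof in~\cite{Sur25} needs the same reading, since its estimator outputs multiples of $3-i$, $-1+3i$ and $-1-i$ that need not be values of $f$. In fact, the upper bound is false if outputs must lie in the image of $f$.

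To see this, take $d=1$ and $f(g)=g$, so that $\Rep(f)=0$ for every $\varepsilon>0$. Put
\[
\kappa_m:=\max\{|\langle fa,a\rangle| \mid a\in\cQ_{\le m},\ \|a\|=1\}.
\]
Then $\kappa_m<1$, because equality in the Cauchy--Schwarz inequality would give $(g-c)a(g)=0$ for a constant $c$, and so $a=0$. If an $m$-query algorithm has all $|\hat f(s)|\le1$, then~\eqref{eq:mean} gives
\[
|\langle f,\mu_{\cA}\rangle|\le\sum_s|\langle fa_s,a_s\rangle|\le\kappa_m\sum_s\|a_s\|^2=\kappa_m .
\]
Since $\|f\|=1$, it follows that $\Bias(\cA,f)\ge(1-\kappa_m)^2>0$. Under this restriction, no bounded number of queries works for all $\varepsilon$.

\end{document}
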